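# Stagnation of the block Jacobi–Davidson and Davidson-type trace minimization methods with exact inner solves

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sameh and Tong observed that the block Jacobi–Davidson method stagnates after a random start, and proposed dynamic shifts as a partial remedy. We prove polynomial lower bounds on the length of this stagnation for both methods. We assume a fixed block size, exact inner solves, a Gaussian start, a well-conditioned matrix $B$, and eigenvalues that evenly fill an interval around the initial Ritz values and shifts. Up to logarithmic factors, and without restarts, Ritz shifts then need $n$ outer iterations on a problem of order $n$, and dynamic shifts need $n^{1/2}$. With thick restarts we obtain the lower bounds $n^{1/2}$ and $n^{1/3}$. The bounds hold with high probability, however well the wanted eigenvalues are separated.

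*MSC:* 65F15

*Keywords:* Jacobi–Davidson method; Trace minimization; Shifting strategy; Lower bound

## 1. Introduction

Consider the problem of computing the smallest eigenvalues of

$$Ax=\lambda Bx, \tag{1.1}$$

with $A,B$ real symmetric of order $n$ and $B$ positive definite. The Jacobi–Davidson method [12] and the Davidson-type trace minimization method [10] both enlarge a search space by solving shifted linear systems. The first uses the Ritz values as shifts. The second uses the dynamic shifts of Sameh and Wisniewski [11], which may lie one residual norm below the smallest Ritz value.

With exact inner solves, the Jacobi–Davidson method converges cubically near a solution. Sameh and Tong [10, Section 5] found, however, that this stage follows a long period of stagnation, which more accurate inner solves may even prolong. Dynamic shifts shortened this period in their experiments. The difficulty is familiar in practice, where a fixed target often replaces the Ritz value in the early steps [4].

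The published theory that we know does not estimate the length of this period. Aishima [1] proves global convergence results for the restarted method. The recent analysis in [6] is local. Wu and Pang [13] study a different kind of stagnation, in which the search space fails to grow. The exact iteration is a rational Krylov method [9], and the asymptotic distribution of rational Ritz values is described in [2], for one starting vector and prescribed poles. Here the poles are chosen by the iteration itself.

Let $s$ be the block size and $\theta_{k,1}\le\theta_{k,2}\le\cdots$ the Ritz values at step $k$. Let $\rho_k$ be the $B^{-1}$-norm of the residual of the first Ritz pair. We allow any shifts with

$$L_k:=\theta_{k,1}-\kappa\rho_k\le\sigma_{k,i}\le\theta_{k,s},\qquad 1\le i\le s. \tag{1.2}$$

Ritz shifts satisfy (1.2) with $\kappa=0$. The multiple dynamic shifts of [10, Section 4.2] satisfy it with $\kappa=1$ as long as no eigenpair has been accepted. Algorithm 1 in Section 2 contains both methods with exact inner solves.

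Throughout, the problem is shifted and scaled so that its eigenvalues $\lambda_1\le\dots\le\lambda_n$ lie in $[0,1]$. The typical Rayleigh quotient and squared residual norm of a random vector are

$$\bar\theta=\frac{\operatorname{tr}A}{\operatorname{tr}B},\qquad \bar\beta^2=\frac{\operatorname{tr}\,(A-\bar\theta B)B^{-1}(A-\bar\theta B)}{\operatorname{tr}B}.$$

**Theorem 1.1.** *Fix $s\ge1$, $\kappa\ge0$ and $\gamma,\delta\in(0,1)$. Suppose that $\operatorname{cond}(B)\le1/\gamma$ and*

$$[a,b]:=[\bar\theta-\kappa\bar\beta-2\delta,\ \bar\theta+\delta]\subset[0,1].$$

*Suppose that every interval $J\subset[a,b]$ with $|J|\ge(\log n)/(\gamma n)$ contains between $\gamma n|J|$ and $n|J|/\gamma$ eigenvalues. Start from the span of $s$ independent standard Gaussian vectors.*

*There is $C=C(s,\kappa,\gamma,\delta)$ such that, with probability at least $1-C/n$, every run of Algorithm 1 obeying (1.2) satisfies*

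$$\theta_{k,1}>\bar\theta-\kappa\bar\beta-\delta\qquad\text{for all } k\le\frac1C\Big(\frac{n}{\log^{11}n}\Big)^{\alpha},$$

*where $\alpha$ is given in Table 1.*

Table 1. The exponent $\alpha$.

| Shifts | No restarts | Thick restarts |
|---|---|---|
| $\kappa=0$ (includes Ritz shifts) | $1$ | $1/2$ |
| $\kappa>0$ (includes dynamic shifts) | $1/2$ | $1/3$ |

During all these steps, a fixed fraction of the spectrum lies below the smallest Ritz value. The gap $\lambda_2-\lambda_1$ may be a fixed positive number, in which case the Lanczos method reaches any fixed accuracy in $O(\log n)$ steps [8]. The exponent $1$ is the largest possible for a method whose search space grows at every step.

As an example, take the first test matrix of [10, Section 5.3]. It has diagonal entries $1,\dots,n$ and an off-diagonal part of norm at most one. After division by $n+1$ it satisfies the hypotheses for $\kappa\le1$ and $\delta=0.01$, with $\bar\theta=1/2$ and $\bar\beta\to1/\sqrt{12}$. In the original scale $\lambda_1\le1$. For large $n$ and the numbers of steps above, the smallest Ritz value nevertheless stays above $0.49n$ with Ritz shifts, and above $0.2n$ with dynamic shifts.

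In Section 2 we represent the search space by rational functions. Section 3 shows that every combination of the new vectors is concentrated near the shifts. In Section 4 we use this to find a level that neither the Ritz values nor the shifts can cross first. Random starts and upper bounds are treated in Section 5.

## 2. The Davidson-type iteration

**Algorithm 1.** The block iteration with exact inner solves.

Choose an $n\times s$ matrix $X$ with $X^{\mathrm T}BX=I_s$, and let $\mathcal V_0=\operatorname{span}X$.

For $k=0,1,\dots$, do

1. Compute the Ritz pairs $(\theta_{k,i},u_{k,i})$ of $\mathcal V_k$, with $B$-orthonormal vectors.
2. Either put $\mathcal V_k'=\mathcal V_k$, or perform a thick restart: let $\mathcal V_k'$ be the span of some of the Ritz vectors, including the first $s$.
3. For $1\le i\le s$, choose a real shift $\sigma_{k,i}$ that is not an eigenvalue, and a vector $v_{k,i}\in\mathcal V_k'$. Solve $(A-\sigma_{k,i}B)z_{k,i}=Bv_{k,i}$.
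4. Put $\mathcal V_{k+1}=\mathcal V_k'+\operatorname{span}\{z_{k,1},\dots,z_{k,s}\}$.

End for

If $d_{k,i}$ solves correction equation (5.4) or (5.5) of [10], then

$$(A-\sigma_{k,i}B)(u_{k,i}-d_{k,i})\in B\operatorname{span}\{u_{k,1},\dots,u_{k,s}\}.$$

Thus Algorithms 3 and 4 of [10], with exact solves and nonsingular shifted matrices, are instances of Algorithm 1. For $i\le s$, the value $\theta_{k,i}$ does not increase with $k$.

In Sections 2–4 we use a $B$-orthonormal eigenvector basis, so that $B=I$ and $A=\operatorname{diag}(\lambda_i)$. The rows of $X$ are denoted by $\xi_i^{\mathrm T}$.

### 2.1. Rational representation

Fix a step $k$. List the vectors $z_{j,i}$ with $j<k$ in order, omitting each one that lies in the span of $X$ and its predecessors. They form a matrix $Z$ with $N\le sk$ columns. Call their shifts $\sigma_1,\dots,\sigma_N$. The space $\mathcal W=\operatorname{span}[X,Z]$ contains $\mathcal V_0,\dots,\mathcal V_k$, and

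$$AZ=Z\Sigma+XK, \tag{2.1}$$

where $K$ is $s\times N$ and $\Sigma$ is upper triangular with diagonal $\sigma_1,\dots,\sigma_N$.

For $u=Xg+Zq\in\mathcal W$, define

$$f_u(z)=E(z)u=g+K(zI-\Sigma)^{-1}q .$$

Row $i$ of (2.1) shows that the $i$th entry of $u$ is

$$u_i=\xi_i^{\mathrm T}f_u(\lambda_i). \tag{2.2}$$

Let $\hat A$ be the compression of $A$ to $\mathcal W$, with eigenvalues $\eta_1\le\dots\le\eta_{N+s}$, and put $\Delta(z)=\min_i|z-\eta_i|$. Let the $s$ columns of $Y$ be an orthonormal basis of the orthogonal complement of $\operatorname{span}Z$ in $\mathcal W$. Define the $s\times s$ matrix

$$F(z)=E(z)(\hat A-z)Y.$$

Each entry of $F$ is a polynomial of degree at most $N+1$ divided by $\prod_j(z-\sigma_j)$. For a vector function $\varphi$, write $\|\varphi\|_X^2=\sum_i(\xi_i^{\mathrm T}\varphi(\lambda_i))^2$.

**Lemma 2.1.** *Each column $\varphi$ of $F$ has $\|\varphi\|_X\le1$. For some real $\gamma_0\ne0$,*

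$$\det F(z)=\gamma_0\,\frac{\prod_i(\eta_i-z)}{\prod_j(\sigma_j-z)}. \tag{2.3}$$

*Away from the $\sigma_j$ and $\eta_i$, all singular values of $F(z)$ are at least $\Delta(z)$, and*

$$\|E(z)\|\le\frac{\|F(z)\|}{\Delta(z)}\le\frac{|\det F(z)|}{\Delta(z)^s}. \tag{2.4}$$

**Proof.** By (2.2), $\xi_i^{\mathrm T}F(\lambda_i)$ is row $i$ of $\hat AY-AY$, a matrix of norm at most one. This proves the first claim.

For $u=Xg+Zq$, (2.1) gives $u=XE(z)u+(\hat A-z)Z(\Sigma-z)^{-1}q$. With $S(z)=Y^{\mathrm T}(\hat A-z)^{-1}X$, it follows that

$$Y^{\mathrm T}(\hat A-z)^{-1}u=S(z)E(z)u .$$

Applying this to the columns of $(\hat A-z)Y$ gives $F=S^{-1}$, and hence $E(z)=F(z)Y^{\mathrm T}(\hat A-z)^{-1}$. Since $\|S(z)\|\le1/\Delta(z)$, we obtain the singular value bound and (2.4).

Finally, $[X,(A-z)Z]$ has determinant $\prod_j(\sigma_j-z)$ in the basis $[X,Z]$. Its image under $(\hat A-z)^{-1}$ has determinant $\det S(z)$ in the basis $[Y,Z]$. This proves (2.3). □

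### 2.2. Counting Ritz values

**Lemma 2.2.** *Assume (1.2). Put $p=2s$ if there are no restarts, and $p=2sk$ otherwise. For every real $t$,*

$$\#\{i:\eta_i<t\}\le\#\{j:\sigma_j<t\}+p. \tag{2.5}$$

**Proof.** With restarts, $p\ge N+s$ and there is nothing to prove. Without restarts, $\mathcal W=\mathcal V_k$. By interlacing, adding one vector creates at most one more Ritz value below $t$.

If $\theta_{k,s}\ge t$, the claim is clear. Otherwise let $j$ be the first step with $\theta_{j,s}<t$. Then $\mathcal V_j$ has fewer than $2s$ Ritz values below $t$. By (1.2), every vector added afterwards has its shift below $t$. □

## 3. Concentration near the shifts

Put $M(J)=\sum_{\lambda_i\in J}\xi_i\xi_i^{\mathrm T}$ and $\mu(J)=\operatorname{tr}M(J)$. We assume that, for some $[a,b]\subset[0,1]$ and $c,d\in(0,1)$,

$$c|J|\,I_s\preceq M(J)\preceq c^{-1}|J|\,I_s\quad\text{for all intervals }J\subset[a,b]\text{ with }|J|\ge d. \tag{3.1}$$

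In Sections 3 and 4, $C$ denotes constants depending only on $s,c,\kappa$, and $d$ is sufficiently small in terms of these. Set

$$\Lambda=\log(1/d),\qquad h=d\Lambda^3,\qquad U=p\Lambda^2,\qquad m=spk\,d\Lambda^7 .$$

Besides (1.2), we assume for now that

$$N\ge1,\qquad\sigma_1,\dots,\sigma_N\in[a+c,b-c],\qquad m\le\Lambda^{-3}. \tag{3.2}$$

We use standard facts from [5, Chapter I]. The uncentered Hardy–Littlewood maximal operator $\mathcal M$ is bounded on $L^2(\mathbb R)$, and $|\{\mathcal M\varphi>t\}|\le2\|\varphi\|_1/t$. The Poisson integral of $\varphi\ge0$ satisfies

$$\mathcal P\varphi(x+\mathrm iy)\le C\mathcal M\varphi(x')\quad\text{if }|x-x'|\le(1+\kappa)y. \tag{3.3}$$

We write $\omega_S=\mathcal P1_S$ for the harmonic measure of a set $S\subset\mathbb R$.

### 3.1. Sampling at the eigenvalues

Let $I_0=[a+c/8,b-c/8]$. For a finite list $\mathcal N$ of complex numbers, put

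$$G(\mathcal N)=\Big\{x\in I_0:\ \sum_{\zeta\in\mathcal N}\frac h{|x-\zeta|}\le\frac18\Big\}.$$

**Lemma 3.1.** *We have $|I_0\setminus G(\mathcal N)|\le Ch\Lambda\,\#\mathcal N$. Let $\varphi$ be a real rational $s$-vector function, finite at the eigenvalues. Suppose that the zeros and poles of each nonzero component, with multiplicity, form a sublist of $\mathcal N$. Then*

$$|\varphi(z)|\le Cd^{-1/2}\|\varphi\|_X\qquad(x\in G(\mathcal N),\ |z-x|\le4h).$$

**Proof.** Remove from $I_0$ the points within $h$ of some $\operatorname{Re}\zeta$. On the rest, the sum defining $G(\mathcal N)$ has integral at most $2h\Lambda\,\#\mathcal N$. This gives the first claim.

On the disc $|z-x|\le4h$, the logarithmic derivative of each nonzero component has modulus at most $1/(4h)$. So $|\varphi(z)|\le3|\varphi(x)|$ there, and $|\varphi(t)-\varphi(x)|\le(d/h)|\varphi(x)|$ on $[x,x+d]$. Applying (3.1) to this interval gives

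$$\|\varphi\|_X\ge\big(\sqrt{cd}-(d/h)\sqrt{sd/c}\big)|\varphi(x)|\ge\tfrac12\sqrt{cd}\,|\varphi(x)|.\qquad□$$

Now let $\mathcal N$ consist of the $\sigma_j$, the $\eta_i$, and the zeros of the nonzero entries of $F$. Put $G=G(\mathcal N)$ and $\Omega_0=I_0\setminus G$. Then $|\Omega_0|\le CNd\Lambda^4$. For $x\in G$ and $|z-x|\le4h$ we have $\Delta(z)\ge4h$, so Lemmas 2.1 and 3.1 give

$$\|E(z)\|\le d^{-2},\qquad d^s\le|\det F(x)|\le d^{-s}. \tag{3.4}$$

Cover the compact set $G$ by finitely many intervals $(x-h,x+h)$ with $x\in G$, no point lying in more than two. Let $G^+$ be their union.

By a *weight* we mean a function

$$w(z)=|z-\lambda+\mathrm iy_0|^\ell,\qquad \lambda\in[0,1],\quad h\le y_0\le2,\quad \ell\in\{0,1,2\}.$$

On a real interval of length $2h$, a weight varies by a factor of at most $9$. We write $\|u\|_w^2=\sum_iw(\lambda_i)u_i^2$.

**Lemma 3.2.** *For every $u\in\mathcal W$ and every weight, $\int_{G^+}|f_u|^2w\,dt\le C\|u\|_w^2$.*

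**Proof.** Let $J=(x-h,x+h)$ be a covering interval, and let $P$ be the Taylor polynomial of $f_u$ at $x$ of degree $\lceil5\Lambda\rceil$. By (3.4), $|f_u-P|\le d^3\|u\|$ on $J$.

Split $J$ into cells of lengths between $d$ and $2d$. On a cell $J'$, the values of $P$ differ from its value of largest norm by at most $(2d\int_{J'}|P'|^2)^{1/2}$. Hence (3.1) gives

$$\sum_{\lambda_i\in J}(\xi_i^{\mathrm T}P(\lambda_i))^2\ge\frac c2\int_J|P|^2-Cd^2\int_J|P'|^2\ge\frac c4\int_J|P|^2 .$$

The last step uses the Markov inequality $\|P'\|_{L^2(J)}\le C(\deg P)^2h^{-1}\|P\|_{L^2(J)}$ of [7], together with $d\Lambda^2/h=1/\Lambda$. By (2.2),

$$\int_J|f_u|^2\le C\sum_{\lambda_i\in J}u_i^2+Chd^6\|u\|^2 .$$

Multiply by $w(x)$ and sum over the cover. The error term is absorbed because $w\ge h^2$. □

### 3.2. Growth away from the real axis

A rational function of degree $N$ can be bounded at the eigenvalues and still be exponentially large in $N$ off the real axis. We show that (2.5) replaces $N$ by $p$ in this exponent, up to logarithms, outside a small set. The argument uses sawtooth regions of the kind introduced by Lusin and Privalov.

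Define the open sets

$$\Omega_1=\{\mathcal M1_{\Omega_0}>1/\Lambda\},\qquad\Omega_2=\{\mathcal M1_{\Omega_1}>1/U\},$$

and let $H_j(x)=\operatorname{dist}(x,\mathbb R\setminus\Omega_j)$. Then $\Omega_0\subset\Omega_1\subset\Omega_2$, and

$$|\Omega_2|\le4U\Lambda|\Omega_0|\le Cm\le1/\Lambda .$$

By (3.3),

$$\omega_{\Omega_0}(x+\mathrm iy)\le\frac C\Lambda\ \text{ if }y\ge H_1(x),\qquad\omega_{\Omega_1}(x+\mathrm iy)\le\frac CU\ \text{ if }y\ge H_2(x). \tag{3.5}$$

Choose $x_1<x_2<x_3<x_4$ outside $\Omega_2$ such that $x_1-a$ and $b-x_4$ lie in $[c/4,3c/8]$, while $x_2-a$ and $b-x_3$ lie in $[c/2,5c/8]$. Put

$$D=\{x+\mathrm iy:\ x_1<x<x_4,\ H_1(x)<y<1\}.$$

Its closure contains no $\sigma_j$, and its real boundary points lie in $G$. On the rest of its lower boundary, $\omega_{\Omega_1}\ge1/2$.

Let $\chi$ be the harmonic measure of the three non-real sides of the rectangle $Q=(x_1,x_4)\times(0,1)$. Finally, let $\psi(z)=\log^+(d^2\|E(z)\|)$. This function is subharmonic away from the $\sigma_j$, and it vanishes on $G$.

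**Lemma 3.3.** *We have $\psi\le CU$ on $\overline D$, and $\psi\le C$ on the three non-real sides of $Q$.*

**Proof.** Let $\sigma_{(1)}\le\dots\le\sigma_{(N)}$ be the ordered shifts. By (2.5), $\eta_{j+p}\ge\sigma_{(j)}$ for $1\le j\le N+s-p$. Let $\nu\ge0$ be the sum of the indicator functions of these intervals $[\sigma_{(j)},\eta_{j+p}]$, and put

$$\Phi(z)=\log|\gamma_0|+\int\frac{\nu(t)\,dt}{t-z}.$$

At most $2p$ factors of (2.3) are left unpaired. Therefore

$$\big|\log|\det F(z)|-\operatorname{Re}\Phi(z)\big|\le2p\Lambda \tag{3.6}$$

at points of $\overline Q$ whose distance from all $\sigma_j$ and $\eta_i$ is at least $d$. By (3.4), $|\operatorname{Re}\Phi|<U_0:=4p\Lambda$ on $G$.

We first bound $\Phi$, and may assume that it is not constant. Then $\operatorname{Im}\Phi>0$ in the upper half-plane. The function

$$\max\Big\{0,\ 1-\frac2\pi\arg(\Phi-U_0)\Big\}$$

is subharmonic there, is at most one, and tends to zero on $G$. It is therefore at most $\omega:=\omega_{\mathbb R\setminus G}$. This gives $\operatorname{Re}\Phi-U_0\le|\Phi-U_0|\sin(\pi\omega/2)$. Together with the symmetric argument for $\Phi+U_0$, we obtain

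$$|\operatorname{Re}\Phi|\le3U_0+2\omega|\Phi| .$$

On the disc of radius $y/2$ about $z=x+\mathrm iy$, both $\omega$ and $|\Phi|$ vary by bounded factors. For $\omega$ this is Harnack's inequality, and for $\Phi$ it follows from $|\Phi'(z)|\le\operatorname{Im}\Phi(z)/\operatorname{Im}z$. The gradient estimate for the harmonic function $\operatorname{Re}\Phi$ now gives

$$y|\Phi'(z)|\le C\big(U_0+\omega(z)|\Phi(z)|\big). \tag{3.7}$$

The points $x_1,x_2\in G$ lie to the left of the support of $\nu$, so

$$2U_0\ge\Phi(x_2)-\Phi(x_1)\ge\frac c8\int\nu .$$

Consequently $|\Phi(x+\mathrm i)|\le|\Phi(x_1)|+C\int\nu\le CU_0$. By (3.5), $\omega(x+\mathrm iy)\le C(1/\Lambda+y)$ in $\overline D$, and $\int_h^1(1/\Lambda+y)\,dy/y\le2$. We apply Gronwall's inequality to (3.7), moving vertically down from $x+\mathrm i$. It gives $|\Phi|\le CU_0\Lambda$ at the points of $\overline D$ with $y\ge h$.

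At these points, (2.4) and (3.6) yield $\psi\le CU$. A point of $\overline D$ with $y<h$ is within $2h$ of $G$, so there $\psi=0$ by (3.4). This proves the first claim.

Let $V$ be the maximum of $\psi$ on the non-real sides of $Q$. The maximum principle in $D$ gives

$$\psi\le CU\omega_{\Omega_1}+V\chi .$$

On the non-real sides of $[x_2,x_3]\times[0,1/2]$, the first term is at most $C$ by (3.5), and $\chi\le1-c'$ for some $c'=c'(c)>0$. Since $\psi(\bar z)=\psi(z)$, we have $\psi\le C+(1-c')V$ on the boundary of $[x_2,x_3]\times[-1/2,1/2]$. Outside this rectangle, $\psi$ is subharmonic and bounded. Hence $V\le C+(1-c')V$, which proves the second claim. □

### 3.3. A concentration result

Let $\Omega$ be the union of the components of $\Omega_2$ that contain some $\sigma_j$. Then $|\Omega|\le Cm$. Each component lies in $(x_2,x_3)$, and has length at least $16h$ by the definition of $G$. For a weight $w$, put

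$$e(w)=\int_\Omega\frac{dx}{w(x)}.$$

**Theorem 3.4.** *Assume (1.2), (3.1) and (3.2). For every $v\in\operatorname{span}Z$ and every weight $w$,*

$$\sum_i|\xi_i||v_i|\le C\Lambda\sqrt{e(w)}\,\|v\|_w. \tag{3.8}$$

*Suppose further that $\lambda\in[a+c,b-c]$, that $\operatorname{dist}(\lambda,\Omega)\ge h$, and that all poles of $f_v$ exceed $\lambda$. Then, for $w(t)=|t-\lambda+\mathrm ih|$,*

$$\sum_{\lambda_i<\lambda}w(\lambda_i)v_i^2\le C\Lambda\,e(w)\|v\|_w^2. \tag{3.9}$$

**Proof.** Normalize $\|v\|_w=1$, so that $\|v\|\le1/h$. Put $\varphi=|f_v|\sqrt w$, and let $\varphi_0=\varphi1_{G^+}$ on the real line. By Lemma 3.2, $\|\varphi_0\|_2\le C$.

The function $\log\varphi$ is subharmonic in $D$ and at most $\psi+C\Lambda$. Lemma 3.3 and the maximum principle give

$$\log\varphi\le\mathcal P[\log(1+\varphi_0)]+CU\omega_{\Omega_1}+C\Lambda\chi .$$

The three terms control the real boundary points, the rest of the lower boundary, and the sides of $Q$, respectively.

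Let $\Gamma\subset\overline D$ be the graph of $H_2$ over $\Omega$. On $\Gamma$ the second term is bounded, by (3.5). So is the third, since there

$$\chi\le2\omega_{\mathbb R\setminus[x_1,x_4]}\le CH_2(x)\le C/\Lambda .$$

Jensen's inequality and (3.3) now give $\varphi(x+\mathrm iH_2(x))\le C(1+\mathcal M\varphi_0(x))$. Thus $\int_\Gamma\varphi^2|dz|\le C$. Since $w(x+\mathrm iy)\ge w(x)$, the Cauchy–Schwarz inequality yields

$$\int_\Gamma|f_v|\,|dz|\le C\sqrt{e(w)}. \tag{3.10}$$

The curve $\Gamma$ and its mirror image enclose all poles of $f_v$, and $f_v(\infty)=0$. By Cauchy's formula,

$$|f_v(t)|\le\frac1\pi\int_\Gamma\frac{|f_v(z)|}{|z-t|}\,|dz|\qquad(t\in\mathbb R\setminus\overline\Omega). \tag{3.11}$$

By (3.1), $\int d\mu(t)/(|t-x|+h)\le C\Lambda$ for $x\in[x_2,x_3]$. By (2.2), $|v_i|\le|\xi_i||f_v(\lambda_i)|$. So the eigenvalues at distance at least $h$ from $\Omega$ contribute at most $C\Lambda\sqrt{e(w)}$ to the sum in (3.8).

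On the $h$-neighborhood of $\Omega$, (3.1) gives $\int d\mu/w\le Ce(w)$. By the Cauchy–Schwarz inequality, the remaining eigenvalues contribute at most $C\sqrt{e(w)}$. This proves (3.8).

Under the further assumptions, only the components to the right of $\lambda$ are needed in Cauchy's formula. For all $t<\lambda$ we then have $|z-t|\ge\lambda-t+h\ge w(t)$. Hence $|f_v(t)|\le C\sqrt{e(w)}/w(t)$, and (3.9) follows from $\int d\mu/w\le C\Lambda$. □

## 4. Lower bounds for the shifting strategies

Put $\Theta_0=X^{\mathrm T}AX$, $R_0=AX-X\Theta_0$ and $\beta=\|R_0\|_2\le1$. The next two lemmas use the assumptions of Theorem 3.4.

### 4.1. A barrier for the Ritz values

Write $e_\lambda=\int_\Omega dx/|x-\lambda+\mathrm ih|$.

**Lemma 4.1.** *There is $c_1>0$, depending only on $s,c,\kappa$, with the following property. Let $\lambda\in[a+c,b-c]$ satisfy*

$$\lambda\le\theta_{0,1}-c,\qquad\operatorname{dist}(\lambda,\Omega)\ge h,\qquad e_\lambda\le c_1\Lambda^{-2}.$$

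*If $j\le k$ and all shifts used before step $j$ exceed $\lambda$, then $\theta_{j,1}\ge\lambda-h$.*

**Proof.** Write $u\in\mathcal V_j$ as $Xg+v$ with $v\in\operatorname{span}Z$. Since $\Sigma$ is upper triangular, all poles of $f_v$ exceed $\lambda$. Let $w(t)=|t-\lambda+\mathrm ih|$. We have $t-\lambda+h\ge w(t)$ for $t\ge\lambda$, and $t-\lambda+h\ge-w(t)$ for $t<\lambda$. Thus (3.8) and (3.9) give

$$u^{\mathrm T}(A-\lambda+h)u\ge c|g|^2-C\Lambda\sqrt{e_\lambda}\,|g|\|v\|_w+(1-C\Lambda e_\lambda)\|v\|_w^2 .$$

This is nonnegative if $c_1$ is small enough. □

### 4.2. The size of the residuals

**Lemma 4.2.** *For $j\le k$, write $u_{j,1}=Xg_j+v$ with $v\in\operatorname{span}Z$. Then*

$$\rho_j\le\beta|g_j|,\qquad|g_j|\le1+C\Lambda\sqrt m. \tag{4.1}$$

*If $\theta_{j,1}\le\theta_{0,1}-c$ and $|g_j|\ge h$, then also*

$$|g_j|\le C\Lambda^2\mathcal M1_\Omega(\lambda)\qquad\text{for all }\lambda\in[L_j,\theta_{j,1}]. \tag{4.2}$$

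**Proof.** First, every vector $z=(A-\sigma)^{-1}v'$ computed before step $k$ lies in $\operatorname{span}Z$, even if it was omitted from $Z$. Indeed, $\varphi(t)=(t-\sigma)f_z(t)-f_{v'}(t)$ has $\|\varphi\|_X=0$. Its nonzero components have at most $CN$ zeros and poles, so the corresponding set $G(\mathcal N)$ is nonempty. Lemma 3.1 gives $\varphi\equiv0$, whence $f_z(\infty)=0$.

Next, we claim that

$$\operatorname{dist}(Au,\mathcal V_j)\le\|R_0f_u(\infty)\|\qquad(u\in\mathcal V_j).$$

This is an equality for $j=0$. A thick restart does not change the left side for a retained $u$, because the retained space is invariant under the compression of $A$ to $\mathcal V_j$. An expansion adds vectors $z$ with $Az\in\mathcal V_{j+1}$ and $f_z(\infty)=0$. The claim follows by induction. In particular, $\rho_j\le\|R_0g_j\|\le\beta|g_j|$.

Since $g_j=X^{\mathrm T}u_{j,1}-X^{\mathrm T}v$, inequality (3.8) with $w=1$ gives $|g_j|\le1+C\Lambda\sqrt m\,(1+|g_j|)$. In view of (3.2), this proves (4.1) and $|g_j|\le2$.

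Now let $\theta=\theta_{j,1}\le\theta_{0,1}-c$. Expanding $\|(A-\theta)(Xg_j+v)\|^2$, we find

$$\|R_0g_j\|^2\ge\rho_j^2\ge\|R_0g_j\|^2+c^2|g_j|^2-2|g_j|\sum_i|\xi_i||v_i| .$$

Put $y=|g_j|\ge h$ and $w(t)=|t-\theta+\mathrm iy|^2$. Then $\|(A-\theta)v\|\le2y$ and $\|v\|\le3$, so $\|v\|_w\le4y$. By (3.8), $c^2y\le C\Lambda\sqrt{e(w)}\,y$.

Finally, $e(w)=(\pi/y)\,\omega_\Omega(\theta+\mathrm iy)$, and every $\lambda\in[L_j,\theta]$ is within $\kappa y$ of $\theta$. So (4.2) follows from (3.3). □

### 4.3. A stagnation result

**Theorem 4.3.** *Let the starting block satisfy (3.1), with $d$ sufficiently small in terms of $s,c,\kappa$. Suppose that*

$$\theta_{0,s}\le b-c,\qquad\tau:=\theta_{0,1}-\kappa\beta-3c\ge a+c .$$

*In any run of Algorithm 1 obeying (1.2), the inequality $\theta_{k,1}\le\tau$ implies*

$$k>\frac1C\Big(\frac1{d\Lambda^{10}}\Big)^{\alpha},$$

*with $\alpha$ as in Table 1.*

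**Proof.** Since $L_k\le\theta_{k,1}$, it suffices to treat the first $k$ with $L_k\le\tau$. All earlier shifts lie in $[a+c,b-c]$. Also $N\ge1$, since otherwise $\mathcal V_k=\mathcal V_0$ and $L_k\ge\tau+3c$.

Suppose that, for a small constant $\varepsilon$,

$$pk\,d\Lambda^{10}\le\varepsilon\ \text{ if }\kappa=0,\qquad pk^2d\Lambda^{10}\le\varepsilon\ \text{ if }\kappa>0. \tag{4.3}$$

Then (3.2) holds. We remove three sets of points $\lambda$ from the interval $(\tau,\tau+c)$.

1. The points with $\operatorname{dist}(\lambda,\Omega)<h$. They have measure at most $Cm$.
2. The points with $e_\lambda>c_1\Lambda^{-2}$. Since $\int_0^1e_\lambda\,d\lambda\le C\Lambda m$, they have measure at most $C\Lambda^3m$.
3. The points in the intervals $[L_j,\theta_{j,1}+h]$, $0\le j\le k$.

If $\kappa=0$, the third set has measure at most $(k+1)h\le Cm$.

Let $\kappa>0$. If $\theta_{j,1}>\theta_{0,1}-c$, then (4.1) gives $L_j\ge\tau+c$, and the $j$th interval removes nothing. For the other indices, put $y_*=\Lambda\sqrt{m/k}\ge h$. The intervals $[L_j,\theta_{j,1}]$ with $|g_j|<y_*$ have total length at most $\kappa(k+1)y_*$. By (4.2), the remaining ones lie in the set where $\mathcal M1_\Omega\ge y_*/(C\Lambda^2)$, which has measure at most $C\Lambda^2m/y_*$. So the third set has measure at most $Cm+C\Lambda\sqrt{km}$.

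In both cases, (4.3) shows that we have removed measure at most $C\sqrt\varepsilon$. If $\varepsilon$ is small enough, some $\lambda\in(\tau,\tau+c)$ remains.

We have $L_0>\lambda>L_k$. Let $j$ be the first step with $L_j\le\lambda$. All shifts used before step $j$ exceed $\lambda$, so Lemma 4.1 gives $\theta_{j,1}\ge\lambda-h$. Then $\lambda\in[L_j,\theta_{j,1}+h]$, which is a contradiction.

Hence (4.3) fails. Substituting $p=2s$ or $p=2sk$ gives the four exponents. □

## 5. Random starts and upper bounds

### 5.1. Proof of Theorem 1.1

We return to the original coordinates, and may assume that $n$ is large. Let $W$ be the $n\times s$ Gaussian matrix, and let $\Pi_J$ be the spectral projector of $\tilde A=B^{-1/2}AB^{-1/2}$ for an interval $J$. With $\tilde X=B^{1/2}W(W^{\mathrm T}BW)^{-1/2}$, we have $M(J)=\tilde X^{\mathrm T}\Pi_J\tilde X$.

If $J$ contains $n_J$ eigenvalues, then

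$$\lambda_{\min}(B)\,\Pi'\preceq B^{1/2}\Pi_JB^{1/2}\preceq\lambda_{\max}(B)\,\Pi'$$

for a nonrandom orthogonal projector $\Pi'$ of rank $n_J$. For $n_J\ge s$, the singular values of a Gaussian $n_J\times s$ matrix lie within $\sqrt s+t$ of $\sqrt{n_J}$, except with probability at most $2\exp(-t^2/2)$ [3].

Take $t^2=6\log n$. There are at most $n^2$ different projectors $\Pi_J$. So, with probability at least $1-2/n$,

$$\tfrac14n_JI_s\preceq W^{\mathrm T}\Pi'W\preceq4n_JI_s$$

whenever $n_J\ge C\log n$, including the case $J=[0,1]$. This gives (3.1) with $d=C(\log n)/n$ and $c=\min(\gamma^2/16,\delta/5)$.

Next, let $q$ be a fixed function with $|q|\le1$ on $[0,1]$, and put $\bar q=\operatorname{tr}(Bq(\tilde A))/\operatorname{tr}B$. The entries of $W^{\mathrm T}B^{1/2}(q(\tilde A)-\bar q)B^{1/2}W$ have mean zero and variance at most $8n\|B\|^2$. By Chebyshev's inequality, $\tilde X^{\mathrm T}q(\tilde A)\tilde X$ is within any fixed distance of $\bar qI_s$ with probability $1-O(1/n)$.

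Apply this to $q(t)=t$ and $q(t)=(t-\bar\theta)^2$, and use

$$R_0^{\mathrm T}R_0=\tilde X^{\mathrm T}(\tilde A-\bar\theta)^2\tilde X-(\Theta_0-\bar\theta)^2 .$$

With probability $1-O(1/n)$, we obtain $\|\Theta_0-\bar\theta I_s\|\le c$ and $\kappa|\beta-\bar\beta|\le c$. Theorem 4.3 then applies, with $\tau\ge\bar\theta-\kappa\bar\beta-\delta$ and $d\Lambda^{10}\le C(\log^{11}n)/n$. □

### 5.2. What lower shifts achieve

In the setting of Theorem 4.3 with $\kappa=1$, take $\sigma=\theta_{0,1}-\rho_0$ and a unit vector $v\in\mathcal V_0$. By (3.1), $z=(A-\sigma)^{-1}v$ has $\|z\|^2\ge c/d$. Its Rayleigh quotient is at most $\sigma+1/\|z\|$, so

$$\theta_{1,1}\le\theta_{0,1}-\rho_0+\sqrt{d/c}.$$

One dynamic step thus achieves a decrease for which unrestarted Ritz shifts need nearly $1/d$ steps. This agrees with the advantage reported in [10].

The next result shows that the exponent $1/2$ of Theorem 4.3, for $\kappa=1$ without restarts, cannot be increased.

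**Theorem 5.1.** *Let $A=\operatorname{diag}(1,\dots,n)/n$, $B=I$, $s=1$ and $X=x=n^{-1/2}(1,\dots,1)^{\mathrm T}$. For large $n$, some unrestarted run obeying (1.2) with $\kappa=1$ reaches $\theta_{k,1}\le0.1$ in $O(\sqrt n)$ steps.*

Theorem 4.3 applies to this example with $[a,b]=[0.05,0.95]$, $c=0.01$, $d=2/n$ and $\tau>0.18$.

**Proof.** The function $\phi(\sigma)=x^{\mathrm T}(A-\sigma)^{-1}x=\sum_i(i-n\sigma)^{-1}$ has a zero between any two consecutive eigenvalues. On $[0.05,0.95]$ it equals $-\pi\cot(\pi n\sigma)+O(1)$. At a zero in this interval, $n\sigma$ is therefore bounded away from the integers, and $n\le\phi'(\sigma)\le Cn$.

Use distinct such zeros $\sigma_j$ as shifts, with right-hand side $x$. Put $b_j=\phi'(\sigma_j)^{-1/2}$ and $z_j=b_j(A-\sigma_j)^{-1}x$. By the resolvent identity, $x,z_1,\dots,z_k$ are orthonormal, and $Az_j=\sigma_jz_j+b_jx$. The smallest Ritz value $\theta$ is thus below every $\sigma_j$, and

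$$\sum_j\frac{b_j^2}{\sigma_j-\theta}=\theta_{0,1}-\theta\le1 .$$

The corresponding Ritz vector is $x-\sum_jb_jz_j/(\sigma_j-\theta)$. Its squared norm is at most $1+\max_jb_j^{-2}\le Cn$. Its residual has squared norm $\beta^2-\sum_jb_j^2$, which is at least $1/40$ while $k\le n/20$. Hence $\rho_k\ge\varepsilon/\sqrt n$ for an absolute constant $\varepsilon>0$.

As long as $\theta>0.1$, choose as the next shift a zero of $\phi$ in $[\theta-\varepsilon/\sqrt n,\ \theta-\varepsilon/(2\sqrt n)]$. This obeys (1.2) and lowers the Ritz value by at least $\varepsilon/(2\sqrt n)$. □

A shift below the spectrum avoids the stagnation altogether. With the constant shift $-1$, Algorithm 1 can generate $(A+I)^{-k}v$ for a unit vector $v\in\mathcal V_0$. By (3.1), $v$ has spectral weight at least $c^2/4$ in $[a,a+c/4]$. Relative to this weight, the weight above $a+c/2$ decays geometrically in $k$. So the Ritz value passes below $\tau$ in a number of steps depending only on $c$.

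## 6. Conclusions

For evenly filled spectra, well-conditioned $B$, a random start and exact inner solves, the stagnation observed by Sameh and Tong lasts a number of steps polynomial in $n$. No fixed block size, spectral gap or thick restart removes it. Shifts within one residual norm of the Ritz value can shorten it, but every rule satisfying (1.2) still stagnates. This supports keeping the shift below the dense part of the spectrum during the initial phase.

The bounds are asymptotic, and we have not optimized the powers of the logarithm. We do not claim that the two exponents for restarted runs are optimal, or that the particular dynamic rule of [10] attains the rate in Theorem 5.1. Truncated inner solves are not covered, since they do not preserve (2.1).
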